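# Universal Dynamics and Exponentially Many Descents in Two-layer Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalisation error of a neural network can fall, rise and fall again during training. This epoch-wise double descent is commonly explained as a superposition of bias-variance curves. The explanation is exact for linear regression and for two-layer linear networks with decoupled weights, and we ask what else can happen when the weights are coupled. First, we prove that the coupled dynamics are universal. Given two polynomials computed by an arithmetic circuit of size $s$, there is a fully connected two-layer linear network with $O(s)$ neurons, trained by gradient flow on the squared loss, in which some weights follow the gradient flow of the first polynomial while the generalisation error tracks the second. The size of the network is independent of the accuracy and the training time, and the circuit enters only through the initialisation. Second, we show that $O(r)$ neurons suffice for $2^r$ descents of constant height, where a superposition of bias-variance curves allows four. The training and generalisation curves can be prescribed independently, and deciding whether a second descent occurs within a given time is PSPACE-hard. With three layers, the same curves occur on isotropic data. The constructions are worst-case and use widely separated scales.

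## 1 Introduction

Early stopping rests on the expectation that a generalisation error which has started to rise will not come down again. In deep networks it sometimes does (Nakkiran et al., 2021). This is called *epoch-wise* double descent, to distinguish it from double descent in model size (Belkin et al., 2019).

The prevailing explanation is that different parts of a model are learned at different speeds. Each part contributes a U-shaped bias-variance curve, and a sum of such curves can have several minima (Heckel and Yilmaz, 2021; Pezeshki et al., 2022). Olmin and Lindsten (2024) proved such a decomposition for two-layer linear networks with non-isotropic inputs and layer-specific learning rates. They used it to derive a necessary condition for double descent in terms of the spectra of the data.

Their analysis requires an initialisation that *decouples* the weights, and they end with three questions. Does coupling produce new kinds of double descent, in particular when the second layer learns faster than the first? Does depth introduce further causes? Can patterns in the training loss indicate double descent? All three ask which learning curves a linear network can have.

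In this paper we show that a coupled two-layer linear network can imitate the training of any polynomial model, including any network with polynomial activations. Specifically, we

- Prove a universality theorem with linear overhead in size. The data do not depend on the model being imitated, and they satisfy the alignment assumption of Olmin and Lindsten (Theorem 1).
- Obtain exponentially many descents of constant height, and arbitrary pairs of training and generalisation curves (Corollaries 1 and 2).
- Show that predicting a second descent is PSPACE-hard, even when the data, the initialisation and the true model are all known (Theorem 2).
- Show that from three layers on, the same curves occur when all input variances are equal and all input-output singular values are equal (Corollary 3).

Linear networks are widely studied because they can often be solved. Exact solutions are known for decoupled weights (Saxe et al., 2014; Tarmoun et al., 2021). For whitened inputs, they are also known with a single hidden unit (Kunin et al., 2024) or under balancedness conditions (Braun et al., 2022; Dominé et al., 2025). More recently, Watanabe et al. (2026) analyse a spiked input covariance, and Gusev et al. (2026) study non-monotone classification accuracy. The general case is regarded as analytically intractable, and Theorem 1 gives a reason. We know of no earlier universality theorem for this flow, nor of a superpolynomial lower bound on its number of descents.

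Related results exist for other curves and algorithms. Chen et al. (2021) prescribe the rises and falls of the *model-wise* error curve of linear regression. Mairal and Yu (2012) construct Lasso paths with exponentially many pieces. Chatziafratis et al. (2019) encode polynomial-space computation in *online* gradient descent through the sequence of examples, and Welper (2020) designs networks and losses on which gradient descent traces a Turing machine. In our setting the architecture and the loss are the standard ones, and training is full-batch.

The proofs borrow several ideas. We eliminate one layer by least squares (Golub and Pereyra, 1973) and separate time scales (Tikhonov, 1952; for a fast second layer see Marion and Berthier, 2023). Encoding arithmetic by incidence relations is in the tradition of von Staudt and Mnëv (1988). Iterated folding is the usual source of exponentially many oscillations (Telgarsky, 2016). The clocked pair of registers in Theorem 2 is due to Branicky (1995), with error correction as in Graça et al. (2008). The main new step is Lemma 1, which realises the graph of any circuit as a non-degenerate family of minimisers of a matrix factorisation with a staircase of fixed entries.

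## 2 Preliminaries

We use the model of Olmin and Lindsten (2024). The network maps $x\in\mathbb R^{1\times d_x}$ to $xW^\top$, where $W=W^{(2)}W^{(1)}$ with $W^{(1)}\in\mathbb R^{h\times d_x}$ and $W^{(2)}\in\mathbb R^{d_y\times h}$. Norms are Euclidean or Frobenius unless stated otherwise. For data matrices $X\in\mathbb R^{n\times d_x}$ and $Y\in\mathbb R^{n\times d_y}$, put
$$\mathcal L=\frac1{2n}\|Y-XW^\top\|^2,\qquad \Lambda=\frac1nX^\top X,\qquad \Sigma=\frac1nY^\top X .$$
With learning rates $\eta_a,\eta_b>0$, the gradient flow is
$$\dot W^{(1)}=\eta_a W^{(2)\top}(\Sigma-W\Lambda),\qquad \dot W^{(2)}=\eta_b(\Sigma-W\Lambda)W^{(1)\top}.\tag{1}$$
Solutions exist for all $t\ge0$, since $\mathcal L$ is bounded below.

Test points follow $y=x\overline W^\top+\text{noise}$, where $x\sim\mathcal N(0,\Lambda)$ and the noise is centred and independent of $x$. The generalisation error, after subtracting the constant contribution of the noise, is
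$$\mathcal E(t)=\tfrac12\big\|(W(t)-\overline W)\Lambda^{1/2}\big\|^2 .$$

Except in Corollary 3(b), our matrices $\Lambda$ and $\Sigma$ are diagonal, with entries $\lambda_j$ and $\sigma_i$. They therefore share right singular vectors, and all coupling comes from the initialisation. We always have $h>d_y$, so the hidden layer imposes no rank constraint.

## 3 Theory

We first state the universality theorem and then apply it to epoch-wise double descent. Proofs are in Appendix A.

### 3.1 Coupled dynamics of the two-layer linear network

A *circuit* with $p\ge2$ inputs and $s$ nodes is a sequence of polynomials $v_1,\dots,v_s$ in $\theta\in\mathbb R^p$. Here $v_k=\theta_k$ for $k\le p$, and each later node has the form
$$v_k=c_1v_iv_j+c_2v_i+c_3v_j+c_4,\qquad i,j<k,\quad i\ne j,$$
with parents and coefficients depending on $k$. Squaring takes two nodes, a copy and a product. We also define
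$$\psi(u)=\frac{u^2}{2(1+u^2)},$$
which maps $[0,\infty)$ increasingly onto $[0,\frac12)$.

**Theorem 1 (Universality).** *Let $2\le p\le s$ and $b\ge1$ be integers, and put $q=s+3$ and $\delta=2^{-b}$. For the network with $(d_x,h,d_y)=(9q,4q,3q)$, there are data with $\sigma_1=\dots=\sigma_{d_y}$, true weights $\overline W$, learning rates and a number $\kappa\in(0,\delta/2]$, all depending only on $(p,s,b)$, with the following property.*

*Let $F$ and $g$ be nodes of a circuit with $p$ inputs and $s$ nodes. Suppose that its coefficients, and the values of its nodes on a closed box $D\subset\mathbb R^p$, are at most $2^b$ in absolute value. Let $\theta^0\in D$ lie at distance more than $\delta$ from the boundary. Then there are a ball $\mathcal B$ of positive radius and a constant $\mathcal L_*$ such that the following holds whenever $W^{(1)}(0)\in\mathcal B$ and $\|W^{(2)}(0)\|\le1$.*

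*The vector $\theta(t)$ formed by $p$ designated entries of $W^{(1)}(t)$ satisfies $\|\theta(t)-\theta^0\|\le\delta$ for $t\le2\kappa$. For $2\kappa\le t\le2^b$, as long as $\theta$ has not left $D$,*
$$\big\|\dot\theta+\nabla F(\theta)\big\|\le\delta,\qquad \Big|\frac{\mathcal L(t)-\mathcal L_*}{\kappa}-F(\theta)\Big|\le\delta,\qquad \big|\mathcal E(t)-\psi(g(\theta))\big|\le\delta.\tag{2}$$

*If $W^{(2)}(0)=0$, then $\mathcal E(0)=1$. If the circuit and $\theta^0$ are rational, then $\Lambda,\Sigma,\overline W,\eta_a,\eta_b$ and a rational point of $\mathcal B$ can be computed in time polynomial in $b$ and the input length.*

For example, let $F$ be the training loss of a network with polynomial activations, and $g$ its loss on a test set. The weights of that non-linear network then appear among the first-layer weights of a linear network, and they obey the same differential equation up to an error $\delta$. Both of its learning curves are reproduced, up to increasing transformations. By Grönwall's inequality, any finite stretch of its trajectory is followed to any accuracy once $b$ is large. Increasing $b$ adds no neurons.

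The mechanism can be seen after a change of scale. For positive numbers $a_1,\dots,a_h$, put
$$V=\operatorname{diag}(a)\,W^{(1)}\Lambda^{1/2},\qquad U=W^{(2)}\operatorname{diag}(a)^{-1},\qquad J=\Sigma\Lambda^{-1/2}.$$
Up to a constant, the loss is $\Phi=\frac12\|J-UV\|^2$, and (1) becomes
$$\dot V_{kj}=-\eta_aa_k^2\lambda_j\,\frac{\partial\Phi}{\partial V_{kj}},\qquad \dot U_{ik}=-\frac{\eta_b}{a_k^2}\,\frac{\partial\Phi}{\partial U_{ik}}.\tag{3}$$

Decoupled dynamics involve only the diagonal products $a_k^2\lambda_k$, whereas coupled dynamics involve all products $a_k^2\lambda_j$. When both sequences are widely spread, a staircase divides $V$ into fast entries and nearly frozen entries. If the second layer is also fast, the network keeps solving a factorisation problem in which the frozen entries are held fixed. We show that the solutions of this problem can evaluate a circuit, with one hidden unit per node. The slow entries on the edge of the staircase are the inputs of the circuit.

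### 3.2 Epoch-wise multiple descent in the coupled model

#### 3.2.1 Shapes of error curves

The superposition explanation limits the total amount of descent, however many curves are superposed.

**Proposition 1.** *Suppose that $\mathcal E$ is a sum of non-negative functions, each of which is first non-increasing and then non-decreasing (either part may be absent). Then the decreases of $\mathcal E$ over any family of disjoint time intervals add up to at most $\mathcal E(0)$.*

The hypothesis holds for linear regression from any initialisation, because every weight is monotone in the eigenbasis of $\Lambda$. It also holds for decoupled two-layer networks (Olmin and Lindsten, 2024, Proposition 2). Coupled networks can exceed the bound by an exponential factor.

**Corollary 1 (Exponentially many descents).** *For every $r\ge1$ there is a two-layer linear network with $8r+44$ hidden units and $O(r)$ inputs and outputs whose generalisation error goes from below $0.01$ to above $0.24$ and back at least $2^r$ times.*

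We may start from $W^{(2)}(0)=0$, so that $\mathcal E(0)=1$. Proposition 1 would then allow at most four such descents. Coupling is therefore a cause of multiple descent distinct from the superposition of bias-variance curves.

If the size of the network may depend on the accuracy, both learning curves can be prescribed.

**Corollary 2 (Arbitrary curves).** *Let $\ell\in C^1[0,1]$ have $\ell'<0$, let $e:[0,1]\to[0,\frac12)$ be continuous, and let $\delta\in(0,1)$. There are a two-layer linear network and constants $\mathcal L_*$ and $\kappa>0$ such that, for all $t\in[\delta,1]$,*
$$\Big|\frac{\mathcal L(t)-\mathcal L_*}{\kappa}-\ell(t)\Big|<\delta,\qquad |\mathcal E(t)-e(t)|<\delta .$$

In particular, the step-like training curve of incremental learning is neither necessary nor sufficient for double descent over the same period.

#### 3.2.2 Hardness of predicting a second descent

One might still hope for a checkable necessary and sufficient condition for double descent, stated in terms of the data and the initialisation.

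**Theorem 2.** *The following promise problem is PSPACE-hard. The input consists of rational $\Lambda,\Sigma,\overline W,\eta_a,\eta_b,W^{(1)}(0)$ and a time $T>10$, all written in binary, and $W^{(2)}(0)=0$. It is promised that $\mathcal E(0)=1$, that $\mathcal E$ falls below $0.11$ before time $1$, and that $\mathcal E(10)>0.39$. The task is to distinguish between*

1. *a second descent: $\mathcal E(T)<0.01$;*
2. *no recovery: $\mathcal E(t)>0.39$ for all $t\in[10,T]$.*

Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time criterion decides whether to stop at the first minimum. Likewise, no solution formula for (1) can be evaluated in polynomial time, even to constant accuracy in $\mathcal E$. For linear regression on the same data, such a formula is given by scalar exponentials.

### 3.3 Other initialisations and deeper models

**Corollary 3.** *Corollaries 1 and 2 remain true in each of the following settings. In Corollary 1, all layers still have width $O(r)$.*

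*(a) The two learning rates are equal.*

*(b) The initialisation is prescribed. That is, for suitable dimensions, any $W^{(1)}(0)$ of full row rank and any $W^{(2)}(0)$ may be given first, and the data, true weights and learning rates are chosen afterwards.*

*(c) The network has any given depth $L\ge3$, all learning rates are equal, and the data are isotropic: $\Lambda=I$ and $\sigma_1=\dots=\sigma_{d_y}=1$.*

On the data in (c), linear regression moves along a straight line, so it never exhibits double descent from any initialisation. Differences among the $\lambda_j$ and differences among the $\sigma_i$ are both absent, yet a three-layer network can descend exponentially often.

## 4 Discussion

The results answer the three questions from the introduction in the worst case. Coupling with a fast second layer produces curves that no superposition of bias-variance curves can produce. A third layer removes the need for any spread in the spectra of the data. The shape of the training curve does not constrain the shape of the generalisation curve. Since Euler's method converges on bounded intervals, Corollaries 1–3 also hold for gradient descent with a sufficiently small step.

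**Scope of the construction.** The condition number of $\Lambda$, the ratio $\eta_b/\eta_a$ and the inverse radius of $\mathcal B$ are of size $2^{\mathrm{poly}(s,b)}$. So is $1/\kappa$, which means that the simulation takes place on a plateau of the training loss. The training set is fixed rather than averaged over label noise, and we make no claim about times after $2^b$. The results therefore leave intact the superposition explanation for typical data. They show that a general theorem of that kind needs further assumptions, even for linear networks.

**Random initialisation.** Corollary 3(b) applies to almost every Gaussian initialisation, but the data are chosen after the weights are drawn. We do not know whether a fixed data set can give exponentially many descents with high probability over the initialisation.

**Whitened inputs.** With two layers we use non-isotropic inputs, and with three layers we do not need them. It remains open whether two layers with $\Lambda=I$ allow only polynomially many descents of a given height. If so, Corollary 3(c) gives an exponential separation between depths two and three.

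---

# Supplementary material

## A Theoretical derivations

In Sections A.1–A.5, a quantity is *moderate* if it is at most $2^{\mathrm{poly}(s,b)}$, uniformly over the circuits in Theorem 1, over $\theta\in D$ and over $\kappa$. The notation $O(\cdot)$ hides a moderate factor.

Put $B=2^b$ and $\tau=2^{-c_0qb}$, where the integer $c_0$ is a sufficiently large absolute constant. Thus $1/\tau$ is moderate. The number $\kappa=2^{-\mathrm{poly}(s,b)}$ is a power of two chosen last, small enough to absorb the finitely many moderate factors that occur. We write $\varepsilon=\kappa^2$.

### A.1 The data and the time scales

Let $m=3q$. We divide $\mathbb R^m$ into $q$ blocks of size three, with coordinates $(l,1),(l,2),(l,3)$. Let $\Pi$ be the projection onto the last block and $\overline\Pi$ the projection onto the coordinate $(q,3)$.

The $3m$ inputs form three groups of size $m$, and each input has a *level*. In the third group, $(l,2)$ has level $l$ for all $l$, and $(l,1)$ has level $l$ for $l>p$. Every other input has level $q+1$. Define
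$$\lambda_j=\varepsilon^{4\,\mathrm{level}(j)},\qquad J=[\,I_m,\;0,\;0\,],\qquad \Sigma=J\Lambda^{1/2},$$
$$\overline W\Lambda^{1/2}=\tfrac12[\,\overline\Pi+\Pi,\;0,\;\overline\Pi-\Pi\,],\qquad \eta_a=\frac1\kappa,\qquad \eta_b=\frac{\varepsilon^{-8q-6}}{\kappa}.$$
These data are realised by $n=3m$, $X=\sqrt n\,\Lambda^{1/2}$ and $Y=\sqrt n\,J^\top$, for which $\mathcal L=\Phi$. All $\sigma_i$ are equal. At $W=0$ we have $\mathcal E=\frac18(6+2)=1$.

In (3), take $a_k=\varepsilon^{-2k}$ for $k\le p$, $a_k=\varepsilon^{-2k-1}$ for $p<k\le q$, and $a_k=1$ for $k>q$. The entries of $(U,V)$ then fall into three classes, according to their rates in (3).

- The *slow* entries $\theta_k$, for $k\le p$, lie in row $k$ of $V$ and in the unique column of level $k$. Their rate is $1/\kappa$. They equal the corresponding entries of $W^{(1)}$.
- The *fast* entries $z$ are all entries of $U$, together with the other $V_{kj}$ with $\mathrm{level}(j)\le k\le q$. Their rates are at least $\varepsilon^{-2}/\kappa$.
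- The *frozen* entries $w$ are the remaining entries of $V$. Their rates are at most $\varepsilon^2/\kappa$.

In addition, every rate in $V$ is at most $\varepsilon^{-4q}/\kappa$, and every rate in $U$ is at least $\varepsilon^{-4q-4}/\kappa$.

### A.2 A factorisation that evaluates a circuit

**Bilinear equations.** Append the nodes $v_{q-2}=0$, $v_{q-1}=\tau F$ and $v_q=g$ to the circuit, giving the last two the first parent $i=q-2$. Put $u_k=0$ for $k\le p$, and $u_k=v_i$ for a node $k>p$ with parents $(i,j)$. Write $\mathbf v_k=(u_k,v_k,1)$. In particular,
$$\mathbf v_{q-1}=(0,\tau F,1),\qquad \mathbf v_q=(0,g,1).$$
By the chain rule, $\|\nabla v_k\|\le(4B^2)^k$ on $D$.

For each node $k>p$, define $3\times3$ matrices by the polynomial identities
$$\mathbf v_kC_{ki}\mathbf v_i^\top=u_k-v_i,\qquad \mathbf v_kC_{kj}\mathbf v_j^\top=v_k-c_1u_kv_j-c_2u_k-c_3v_j-c_4,\tag{4}$$
in which the $u$'s and $v$'s are treated as indeterminates. Let $C$ be the symmetric $m\times m$ matrix with these blocks, their transposes, and zeros elsewhere. The values of the circuit satisfy $\mathbf v_kC_{kl}\mathbf v_l^\top=0$ for all $k,l$. Since $\|C\|\le4B\sqrt q$, we have $\tau\|C\|\le\frac12$.

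**Two quadratic forms.** Put $\mu_k=k\tau$ for $k<q$ and $\mu_q=\frac12-\tau$, so that $\mu_{k+1}-\mu_k\ge\tau$. Define $G$ and, block by block, $N$ by
$$G=\tfrac12(I+\tau^2C),\qquad N_{kl}=\mu_{\max(k,l)}\,G_{kl}.$$
Then $\frac14I\preceq G\preceq\frac34I$ and $G-G^2=\frac14(I-\tau^4C^2)$. The matrix $N$ is within $\tau/8$ of the block-diagonal matrix with blocks $\frac12\mu_kI$. Hence
$$N\succeq\tfrac\tau4I,\qquad G-G^2-N\succeq\tfrac\tau4I .$$
Let $R=N^{1/2}$ and $S=(G-G^2-N)^{1/2}$.

**The frozen entries.** For $Z\in\mathbb R^{q\times m}$, put
$$V[Z]=\begin{bmatrix}0&0&Z\\ R&S&G-I\end{bmatrix}.$$
Call $Z$ *admissible* if, in each row $k$, its frozen entries are $1$ in column $(k,3)$ and $0$ elsewhere. Row $k$ of such a matrix is supported on the first $k$ blocks, and the columns $(1,3),\dots,(q,3)$ form an identity matrix. The pairs $(U,V[Z])$ with $Z$ admissible are exactly those in which $w$ has a certain fixed value $w_0$.

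Let $Z(\theta)$ be the admissible matrix whose $k$-th row is $\mathbf v_k(\theta)$ in block $k$ and zero elsewhere. The *base point* over $\theta$ is given by
$$V=V[Z(\theta)],\qquad U=JV^\top(VV^\top)^{-1}.$$
We write its slow, fast and frozen coordinates as $(\theta,z_0(\theta),w_0)$.

**Lemma 1.** *For every $\theta\in\mathbb R^p$, the base point minimises $\Phi$ on the set $\{w=w_0\}$. In particular, $\Phi$ has the same value $\Phi_*$ at all base points, and $\nabla_z\Phi=0$ there. For $\theta\in D$, the vector $z_0(\theta)$ and its Jacobian are moderate, and $\nabla_z^2\Phi\succeq I/K$ at the base point for a moderate $K$.*

*Proof.* **Step 1: eliminating $U$.** Put $\Gamma=[R,S,G]$ and $\Gamma'=[R,S,G-I]$. From $R^2+S^2=G-G^2$ we get
$$\Gamma\Gamma^\top=G,\qquad \Gamma'\Gamma^\top=0,\qquad \Gamma'\Gamma'^\top=I-G,\qquad J\Gamma^\top=J\Gamma'^\top=R .$$
For row vectors $x_1,x_2$ we have
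$$(x_1,x_2)V[Z]=x_1Z\Gamma+(x_2-x_1Z)\Gamma'.$$
The squared norm of this vector is at least $\frac14(\|x_1Z\|^2+\|x_2-x_1Z\|^2)$. For admissible $Z$ we have $\|x_1Z\|\ge\|x_1\|$, and therefore
$$V[Z]V[Z]^\top\succeq I/12.\tag{5}$$
This proves the claims about $z_0$.

The row space of $V[Z]$ is the orthogonal sum of the row spaces of $Z\Gamma$ and $\Gamma'$. The least-squares solution $U_*(Z)$ therefore satisfies
$$U_*(Z)V[Z]=RZ^\top(ZGZ^\top)^{-1}Z\Gamma+R(I-G)^{-1}\Gamma'.\tag{6}$$
By Pythagoras' theorem there is a constant $\Phi_*$ such that
$$\Phi(U,V[Z])=\Phi_*+\tfrac12\Delta(Z)+\tfrac12\big\|(U-U_*(Z))V[Z]\big\|^2,\tag{7}$$
where
$$\Delta(Z)=\sum_k\mu_k-\operatorname{Tr}\big((ZGZ^\top)^{-1}ZNZ^\top\big).$$

**Step 2: $\Delta$ is non-negative.** Write $x_{\le l}$ for a row vector $x$ with the blocks after the $l$-th set to zero. We have $\mu_k-\mu_{\max(i,j)}=\sum_{l=\max(i,j)}^{k-1}(\mu_{l+1}-\mu_l)$ for $i,j\le k$. So, if $x$ is supported on the first $k$ blocks,
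$$x(\mu_kG-N)x^\top=\sum_{l<k}(\mu_{l+1}-\mu_l)\,x_{\le l}Gx_{\le l}^\top\ \ge\ \frac\tau4\|x_{\le k-1}\|^2.$$

Apply Gram–Schmidt to the rows of $Z$ in the inner product $G$, without normalising. This gives $\widetilde Z=LZ$, where $L$ is unit lower triangular and depends smoothly on $Z$. The row $\widetilde Z_k$ is supported on the first $k$ blocks, and its $k$-th block equals that of $Z_k$. Put $\rho_k=(\widetilde Z_k)_{\le k-1}$. The trace in $\Delta$ is unchanged when $Z$ is replaced by $LZ$, so
$$\Delta(Z)=\sum_k\frac{\widetilde Z_k(\mu_kG-N)\widetilde Z_k^\top}{\widetilde Z_kG\widetilde Z_k^\top}\ \ge\ \frac\tau4\sum_k\frac{\|\rho_k\|^2}{\|\widetilde Z_k\|^2}.\tag{8}$$
By (4), the rows of $Z(\theta)$ are already $G$-orthogonal. Each lies in a single block, so every numerator in (8) vanishes and $\Delta(Z(\theta))=0$. With (7), this proves minimality.

**Step 3: non-degeneracy.** Fix $\theta\in D$ and consider $Z=Z(\theta)+tZ'$, where $Z'$ is supported on the fast entries. In this step, primes denote derivatives at $t=0$, and $\mathbf v_k=(u_k,v_k,1)$ denotes the $k$-th block of $Z_k$. We claim that $\|Z'\|=O(\|\rho'\|)$, where $\rho=(\rho_k)_k$.

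Differentiating $\widetilde Z_kG\widetilde Z_l^\top=0$ for $k\ne l$ gives
$$\tfrac{\tau^2}2\big(\mathbf v_kC_{kl}\mathbf v_l^\top\big)'=O(\|\rho'\|).$$
By (4), a node $k>p$ with parents $(i,j)$ therefore satisfies
$$u_k'=v_i'+O(\|\rho'\|),\qquad v_k'=(c_1v_j+c_2)u_k'+(c_1u_k+c_3)v_j'+O(\|\rho'\|).$$
For $k\le p$ we have $u_k'=v_k'=0$, because these entries are not fast. Induction over the nodes loses a factor of at most $(5B^2)^q$, and gives $\mathbf v_k'=O(\|\rho'\|)$ for all $k$.

It follows that $\widetilde Z'=O(\|\rho'\|)$. The columns $(l,3)$ of $\widetilde Z=LZ$ form the matrix $L$, so $L'=O(\|\rho'\|)$ too. Since $L=I$ at $t=0$, we have $Z'=\widetilde Z'-L'Z(\theta)$, which proves the claim.

By (8) and the claim, $\Delta(Z)\ge t^2\|Z'\|^2/K_1+o(t^2)$ for a moderate $K_1$. By (5) and (7), the second derivative of $\Phi$ in a direction $(U',Z')$ is at least
$$\frac{\|Z'\|^2}{K_1}+\frac{\|U'-\mathrm dU_*[Z']\|^2}{12}.$$
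The derivative $\mathrm dU_*$ is moderate by (5). So this expression is at least $(\|U'\|^2+\|Z'\|^2)/K$ for a moderate $K$. ∎

### A.3 The two errors at the base points

The training loss is constant along the base points. We now show that a small change of the frozen entries tilts it by $F$, and that the generalisation error reads off $g$.

**Lemma 2.** *(a) There is a moderate vector $w_1$, independent of $\theta$, such that*
$$f(\theta):=\big\langle\nabla_w\Phi(\theta,z_0(\theta),w_0),\,w_1\big\rangle=\mathrm{const}+\frac{F(\theta)}{1+\tau^2F(\theta)^2}.$$
*On $D$, the last fraction differs from $F$ by at most $\delta/2$, both in value and in gradient.*

*(b) At the base point over $\theta$, $|\mathcal E-\psi(g(\theta))|\le\delta/2$.*

*Proof.* Let $P$ be the block-diagonal projection with blocks $\mathbf v_k^\top\mathbf v_k/\|\mathbf v_k\|^2$. At a base point, $ZGZ^\top=\operatorname{diag}(\|\mathbf v_k\|^2/2)$, so (6) reads
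$$UV=2RP\Gamma+R(I-G)^{-1}\Gamma'.\tag{9}$$

(a) Let $e_2,e_3$ be the unit row vectors of the coordinates $(q-1,2)$ and $(q-1,3)$. Put
$$A=-\frac1{2\tau}S^{-1}e_2^\top e_3R^{-1},\qquad \Omega=\begin{bmatrix}0&-A^\top&0\\A&0&0\\0&0&0\end{bmatrix}.$$
The first $q$ rows of $V[Z]\Omega$ vanish, and the remaining rows are $[SA,-RA^\top,0]$. This matrix is moderate, independent of $Z$ and supported on frozen entries. We take it as $w_1$.

Since $\Omega$ is antisymmetric, $\langle UV,UV\Omega\rangle=0$. Using (9),
$$f=-\langle J-UV,\,UV\Omega\rangle=-\operatorname{Tr}\big((2RP+R(I-G)^{-1})SA\big)=\mathrm{const}+\frac1\tau e_3Pe_2^\top .$$
As $\mathbf v_{q-1}=(0,\tau F,1)$, the last term equals $F/(1+\tau^2F^2)$. On $D$ it differs from $F$ by at most $\tau^2B^3$ in value and $3\tau^2B^2(4B^2)^s$ in gradient. Both bounds are at most $\delta/2$ when $c_0$ is large.

(b) In operator norm, $N$ is within $q\tau$ of $\Pi/4$, and $S^2$ is within $q\tau$ of $(I-\Pi)/4$. Positive semidefinite matrices satisfy $\|M_1^{1/2}-M_2^{1/2}\|_{\rm op}\le\|M_1-M_2\|_{\rm op}^{1/2}$. Thus $R$, $S$ and $G$ are within $\sqrt{q\tau}$ of $\Pi/2$, $(I-\Pi)/2$ and $I/2$, respectively.

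Substitute these approximations in (9), noting that $P$ commutes with $\Pi$. Up to a Frobenius error of an absolute constant times $q\sqrt\tau$,
$$UV=\tfrac12[\,\Pi P+\Pi,\;0,\;\Pi P-\Pi\,].$$
Up to an error of the same order, and using $\mathbf v_q=(0,g,1)$,
$$\mathcal E=\tfrac14\|\Pi P-\overline\Pi\|^2=\tfrac14\Big(2-\frac2{1+g^2}\Big)=\psi(g).$$
The error is at most $\delta/2$ when $c_0$ is large. ∎

### A.4 Separation of time scales

The estimates have to hold for an exponentially long time, and the fast rates differ greatly from one another. We therefore measure the distance from the base points through the loss itself.

**Lemma 3.** *Suppose that at some time $t_0\le\kappa$,*
$$\theta\in D,\qquad z-z_0(\theta)=O(\kappa),\qquad w=w_0+\kappa w_1+O(\kappa^2).$$
*Then the last two estimates persist on $[t_0,2^b]$ as long as $\theta$ stays in $D$. During this time $\Phi=\Phi_*+\kappa f(\theta)+O(\kappa^2)$ and $\dot\theta=O(1)$. For $t\ge2\kappa$, moreover, $\dot\theta=-\nabla f(\theta)+O(\kappa)$.*

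*Proof.* Enlarge the moderate constant $K$ so that it also bounds the first three derivatives of the quartic $\Phi$ within distance one of the base points over $D$. Consider the region
$$\theta\in D,\qquad \|z-z_0(\theta)\|\le\frac1{4K^2},\qquad \|w-w_0\|\le\frac1{4K^2}.$$
In this region $\nabla_z^2\Phi\succeq I/(2K)$. We argue up to the first exit from it.

The frozen entries move by at most $2^bK\varepsilon^2/\kappa=O(\kappa^3)$, so the estimate for $w$ persists. By Lemma 1, $\nabla_z\Phi(\theta,z_0(\theta),w)=O(\kappa)$. Hence $z\mapsto\Phi(\theta,z,w)$ has a unique minimiser $z_*(\theta,w)$ in the region, at distance $O(\kappa)$ from $z_0(\theta)$. This minimiser is interior, so it is smooth by the implicit function theorem.

Put $H=\Phi(\theta,z,w)-\Phi(\theta,z_*,w)$. Strong convexity gives
$$H\le K\|\nabla_z\Phi\|^2,\qquad \|z-z_*\|^2\le4KH.$$
The gradient of $(\theta,w)\mapsto\Phi(\theta,z_*(\theta,w),w)$ is the partial gradient of $\Phi$ at $z_*$, so it has norm at most $K$. The bounds on the rates now give
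$$\dot H\le-\frac{\|\nabla_z\Phi\|^2}{\kappa\varepsilon^2}+2K\big(\|\dot\theta\|+\|\dot w\|\big)\le-\frac{H}{K\kappa\varepsilon^2}+\frac{4K^2}\kappa .$$
Consequently,
$$H(t)\le H(t_0)\exp\Big(-\frac{t-t_0}{K\kappa\varepsilon^2}\Big)+4K^3\varepsilon^2.$$
Since $H(t_0)=O(\kappa^2)$, both $z-z_0(\theta)$ and $\nabla_z\Phi$ remain $O(\kappa)$. The trajectory can therefore leave the region only when $\theta$ leaves $D$. For $t\ge2\kappa$ the exponential is at most $K\varepsilon^2$, so $H=O(\varepsilon^2)$ and $\nabla_z\Phi=O(\kappa^2)$.

Finally, put $\Psi(\theta,\zeta,w)=\Phi(\theta,z_0(\theta)+\zeta,w)$. By Lemma 1, $\Psi=\Phi_*$ and $\nabla_\zeta\Psi=0$ at $(\theta,0,w_0)$, identically in $\theta$. Expand $\Psi$ and $\nabla_\theta\Psi$ in $(\zeta,w)$ about $(0,w_0)$. Along the trajectory this gives
$$\Psi=\Phi_*+\kappa f(\theta)+O(\kappa^2),\qquad \nabla_\theta\Psi=\kappa\nabla f(\theta)+O(\kappa^2).$$
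The remainders involve only the Jacobian $\mathrm dz_0$ and the first three derivatives of $\Phi$. The claims about $\dot\theta$ follow from
$$\dot\theta=-\frac1\kappa\nabla_\theta\Phi=-\frac1\kappa\big(\nabla_\theta\Psi-(\mathrm dz_0)^\top\nabla_z\Phi\big).\qquad∎$$

### A.5 Proof of Theorem 1

Let $V^0=V[Z(\theta^0)]+\kappa w_1$, and let $\mathcal B$ be the ball of radius $\varepsilon^{2q+2}$ about $\operatorname{diag}(a)^{-1}V^0\Lambda^{-1/2}$. The hypotheses on the initialisation give
$$\|V(0)-V^0\|\le\varepsilon,\qquad \|U(0)\|\le1,\qquad \Phi(0)=O(1).$$

We first show that the second layer reaches its least-squares value before the first layer moves appreciably. Along (3), $-\dot\Phi$ is the sum of the squared partial derivatives of $\Phi$, weighted by their rates. Put $t_1=\kappa\varepsilon^{4q+2}$. The Cauchy–Schwarz inequality and the upper bound on the rates in $V$ give
$$\|V(t)-V(0)\|^2\le t_1\,\frac{\varepsilon^{-4q}}{\kappa}\,\Phi(0)=O(\varepsilon^2)\qquad(t\le t_1).$$
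The lower bound on the rates in $U$ gives
$$\int_0^{t_1}\|\nabla_U\Phi\|^2\,dt\le\kappa\varepsilon^{4q+4}\Phi(0).$$
So $\nabla_U\Phi=O(\varepsilon)$ at some time $t_0\le t_1$.

At that time $VV^\top\succeq I/24$ by (5). Since $\nabla_U\Phi=UVV^\top-JV^\top$, we obtain $U=JV^\top(VV^\top)^{-1}+O(\varepsilon)$. Also $V=V^0+O(\kappa^2)$. The hypotheses of Lemma 3 thus hold at $t_0$.

By Lemma 3, $\theta$ moves by $O(\kappa)$ up to time $2\kappa$. Afterwards, Lemmas 2(a) and 3 give the first two estimates in (2), with $\mathcal L_*=\Phi_*+\kappa\cdot\mathrm{const}$. The trajectory stays within $O(\kappa)$ of the base point over $\theta(t)$, and $\mathcal E=\frac12\|UV-\overline W\Lambda^{1/2}\|^2$ has moderate gradient there. Lemma 2(b) therefore gives the third estimate. Each error is at most $\delta/2+O(\kappa)\le\delta$.

The matrices $\Lambda,\Sigma,\overline W$ and the learning rates are dyadic rationals of polynomial length. To find a rational point of $\mathcal B$, it suffices to compute $V^0$ to polynomially many bits. This requires evaluating the circuit with rounding, which amplifies errors by a moderate factor. It also requires square roots and inverses of rational matrices with spectrum in $[\tau/4,1]$. Both tasks take polynomial time. ∎

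### A.6 Proof of Proposition 1 and Corollaries 1–3

**Proposition 1.** Each summand decreases only on an initial interval and is non-negative, so its total decrease is at most its initial value. Summing over the summands proves the claim. ∎

**Corollary 1.** Let $T_M$ be the Chebyshev polynomial defined by $T_M(\cos\alpha)=\cos M\alpha$. Take $p=2$, $b=7$, $D=[-2,2]^2$, $\theta^0=(-\frac32,0)$ and
$$F=-\theta_1,\qquad g=T_{2^{r+2}}(\theta_1/2).$$
The polynomial $g$ is the $(r+2)$-fold iterate of $v\mapsto2v^2-1$, applied to $\theta_1/2$. The circuit has $s=4+2(r+2)$ nodes, all bounded by $2$ on $D$. Thus $h=4(s+3)=8r+44$.

By (2), $\dot\theta$ is within $2^{-7}$ of $(1,0)$. Up to time $3.2$, the vector $\theta$ therefore stays in $D$, and $\theta_1/2$ crosses the interval $[-1/\sqrt2,1/\sqrt2]$. On this interval $T_{2^{r+2}}$ has $2^{r+1}$ zeros, and it reaches $\pm1$ between consecutive zeros. Since $\psi(0)=0$, $\psi(\pm1)=\frac14$ and $2^{-7}<0.01$, the claim follows. ∎

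**Corollary 2.** Extend $\ell$ and $e$ to $[-1,2]$, preserving the hypotheses. Put $\xi(t)=\int_0^t\sqrt{-\ell'}$, and on the interval $I=\xi([-1,2])$ define
$$F_0=\ell\circ\xi^{-1},\qquad g_0=\psi^{-1}\circ e\circ\xi^{-1}.$$
Then $F_0'(\xi(t))=-\xi'(t)$. Choose polynomials $F$ and $g$ in $\theta_1$ that approximate $F_0$ in $C^1(I)$ and $g_0$ in $C^0(I)$. Apply Theorem 1 with $D=I\times[-1,1]$ and $\theta^0=0$.

As the approximations improve and $b\to\infty$, (2) gives $\frac d{dt}\xi^{-1}(\theta_1)\to1$ and $\dot\theta_2\to0$ uniformly. Hence $\theta$ stays in $D$, and $\theta_1\to\xi$ uniformly on $[0,1]$. The other two estimates in (2) finish the proof. ∎

**Corollary 3.** Multiplying layer $l$ by $c_l>0$ and its learning rate by $c_l^2$ leaves $W(t)$ unchanged whenever $\prod_lc_l=1$. Any positive learning rates can therefore be replaced by their geometric mean. This proves (a).

For (b), take $d_x=13q$, and let $M$ be the centre of $\mathcal B$. For small $c>0$ we have $c\|W^{(2)}(0)\|\le1$ and
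$$W^{(1)}(0)W^{(1)}(0)^\top-c^2MM^\top=M_1M_1^\top$$
for some square matrix $M_1$. Hence $W^{(1)}(0)Q=[cM,M_1]$ for an orthogonal matrix $Q$. Use the inputs $[X,0]Q^\top$, the true weights $[\overline W,0]Q^\top$ and the learning rates $c^2\eta_a$ and $\eta_b/c^2$. The block $M_1$ sees only zero inputs and has no effect. After rotation and rescaling, the remaining weights follow the flow of Theorem 1.

For (c), use input covariance $I$, input-output covariance $J$ and true weights $\overline W\Lambda^{1/2}$, with $\Lambda$ as in Section A.1. Initialise the first layer at $\Lambda^{1/2}$, the last two layers as in Theorem 1, and all other layers at the identity. If the first $L-2$ learning rates are zero, both learning curves are those of the two-layer network. The conclusions are strict inequalities on a bounded time interval, so they persist for small positive rates. Finally, equalise the rates as in (a). ∎

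### A.7 Proof of Theorem 2

We reduce from the following problem. We are given a circuit of AND and NOT gates computing a map $\varphi:\{0,1\}^d\to\{0,1\}^d$ that never changes the first bit from $1$ to $0$. We must decide whether some iterate $\varphi^j(0)$ has first bit $1$. This is PSPACE-hard, since $\varphi$ can be the next-configuration map of a polynomial-space machine whose first bit records acceptance.

Let $\nu$ be at least $d$, at least the number of gates, and larger than a suitable absolute constant. If acceptance occurs, it occurs within $2^\nu$ steps. In this section, $O(\cdot)$ and $o(\cdot)$ have their usual meaning as $\nu\to\infty$, and errors in vectors are measured coordinatewise.

**Rounding.** Let $\chi$ be the $\nu$-fold iterate of $x\mapsto3x^2-2x^3$. It maps $[-\frac12,\frac32]$ into $[0,1]$, with $|\chi'|\le5^\nu$. For $|x|\le\frac14$ we have $|3x^2-2x^3|\le\frac72x^2$, so the $k$-th iterate is at most $\frac27(7/8)^{2^k}$. On this interval $\chi$ and $|\chi'|$ are therefore at most
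$$\omega=5^\nu(7/8)^{2^{\nu-1}}.$$
By symmetry, the same bound holds for $1-\chi$ and $|\chi'|$ when $|x-1|\le\frac14$.

Define $\hat\varphi$ by applying $\chi$ to each coordinate and then evaluating the circuit, with $xx'$ for AND and $1-x$ for NOT. On $[-\frac12,\frac32]^d$ this map takes values in $[0,1]^d$, and its Jacobian is at most $2^{O(\nu)}$. Within $\frac14$ of a Boolean vector $x$, both $\hat\varphi-\varphi(x)$ and the Jacobian are at most $2^{O(\nu)}\omega$.

**The potential.** Put $T=2^{10\nu}$ and $M=2^{\nu+3}$. For $|\xi|\le2T$, define
$$\vartheta(\xi)=T_M\Big(\frac{\xi}{2T}\Big)=\cos\Big(M\arcsin\frac\xi{2T}\Big),\qquad H_\pm(\xi)=\chi\Big(\frac{(1\pm\vartheta(\xi))^2}4\Big).$$
These switches take values in $[0,1]$. They satisfy $H_\pm\le\omega$ when $\pm\vartheta\le0$, and $H_\pm\ge1-\omega$ when $\pm\vartheta\ge\frac34$. Since $|T_M'|\le M^2$ on $[-1,1]$, we also have $|H_\pm'|\le5^\nu M^2/(2T)=o(1/\nu)$.

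Let $\theta=(\xi,\zeta,\alpha,\beta)$, with two registers $\alpha,\beta\in\mathbb R^d$, and put
$$F=-\xi+\tfrac12(\zeta-2)^2+\tfrac12H_+(\xi)\|\beta-\hat\varphi(\alpha)\|^2+\tfrac12H_-(\xi)\|\alpha-\hat\varphi(\beta)\|^2,$$
$$g=\zeta(1-\alpha_1).$$
Take $D=[-2T,2T]\times[0,3]\times[-\frac12,\frac32]^{2d}$, $\theta^0=(0,\frac12,0,0)$ and $b=11\nu$. The polynomials $F$ and $g$ have a circuit of polynomial size whose coefficients and nodes are bounded by $2^b$ on $D$. Theorem 1 produces the corresponding network in polynomial time. Note that $\delta T=o(1)$ and $2^{O(\nu)}\omega=o(\delta)$.

**The trajectory.** While $\theta\in D$ and $2\kappa\le t\le T$, (2) gives
$$\dot\xi=1+o(1),\qquad \zeta=2-\tfrac32e^{-t}+o(1).$$
Divide time into phases on which $\vartheta$ has constant sign. The first phase is positive and lasts beyond time $10$. Because $\arcsin\frac12=\pi/6$, the number of phases completed by time $T$ is $(\frac43+o(1))2^\nu$. In each completed phase, $|\vartheta|\ge\frac34$ for a time at least a constant multiple of $T/M$.

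Consider a positive phase that starts with $\alpha$ within $\frac18$ of a Boolean vector $x$. As long as $\alpha$ is within $\frac14$ of $x$, the bounds on $H_-$ and on the Jacobian of $\hat\varphi$ give
$$\dot\alpha=O(\delta),\qquad \dot\beta=-H_+(\xi)\,(\beta-\varphi(x))+O(\delta).$$
Thus $\alpha$ moves by $O(\delta T)=o(1)$ during the phase. The register $\beta$ stays within $o(1)$ of the segment from its starting value to $\varphi(x)$. If the phase is completed, $\beta$ ends within $o(1)$ of $\varphi(x)$, uniformly in its starting value. Negative phases behave in the same way with the registers exchanged.

By induction, the register written in phase $j$ ends that phase within $o(1)$ of $\varphi^j(0)$. Errors do not accumulate, because each register is overwritten in every second phase. In particular, $\theta$ stays in $D$ up to time $T$.

**The error curve.** In the first phase, $\alpha_1=o(1)$. Since $\psi(\frac12)=0.1$ and $\psi(2)=0.4$, (2) gives $\mathcal E(\delta)<0.11$ and $\mathcal E(10)>0.39$.

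If no iterate accepts, then $\alpha_1=o(1)$ throughout, and $\mathcal E>0.39$ on $[10,T]$. If some iterate accepts, then $\alpha_1=1+o(1)$ after phase $2^\nu+2$, so $g=o(1)$ at time $T$ and $\mathcal E(T)<0.01$. This completes the reduction. ∎
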